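# A Sharp Error Bound for Adaptive Importance Sampling with Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control variates can be added to adaptive importance sampling through a weighted least squares fit, which gives the AISCV quadrature rule of Leluc, Portier, Segers and Zhuman. With $n$ particles, $m$ control variates, importance weights at most $c$ and leverage at most $B$, their error bound reaches the oracle rate once $n\gtrsim(cB\log m)^2$. We show that $n\gtrsim cB\sqrt m+m^2\log(ecB/m)$ is enough, however the sampling policy adapts. This follows from a non-asymptotic bound that needs a factor $c$ fewer particles and allows unbounded control variates. For $c\ge2$, $B\ge2m$ and small failure probabilities, a matching lower bound shows that the dependence on every parameter is optimal.

## 1 Introduction

Adaptive importance sampling reduces the Monte Carlo error by moving the particles to where they matter. Control variates reduce it by subtracting from the integrand a function whose integral is known. When that function is fitted on the same particles, the fit creates an error of its own. This paper determines the worst-case size of the total error, up to a universal constant.

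**The sequential framework.** We wish to compute $\alpha=\int gf\,dx$ for a probability density $f$ on $\mathbb R^d$. Particle $X_i$ is drawn from a density $q_{i-1}$ that may depend on all earlier particles, and it receives the weight $w_i=f(X_i)/q_{i-1}(X_i)$. We are also given control variates $h=(h_1,\dots,h_m)^\top$ with $\int hf\,dx=0$.

**AISCV estimate.** Leluc, Portier, Segers and Zhuman [9] estimate $\alpha$ by the intercept $\hat\alpha_n$ in the weighted regression of $g$ on $h$. Suppose that the weights are at most $c$, the leverage function is at most $B$, and the weighted residual is sub-Gaussian with scale $\tau$. Their Theorem 1 states that, for $n\gtrsim c^2B\log(10m/\delta)$ and with probability at least $1-\delta$,

$$|\hat\alpha_n-\alpha|\lesssim\tau\sqrt{\frac{\log(10/\delta)}n}+\tau\,\frac{cB\log(10m/\delta)}n. \tag{1}$$

Throughout, $\lesssim$ hides a universal constant. The first term is the rate of an oracle that knows the best regression coefficients.

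**Independent particles.** More is known when every particle is drawn from $f$. Portier and Segers [14] show, without a tail condition, that the estimate is asymptotically equivalent to the oracle if $Bm=o(n)$. Leluc, Portier and Segers [8] obtain a second term of order $\tau\sqrt{Bm\log(8m/\delta)\log(4/\delta)}/n$. Least squares quadrature under independent importance sampling is studied in [10, 2].

Two related effects are known from regression with independent data. Misspecified least squares can have a bias of order $m/n$; see [4] and its references. The inverse of a sampled Gram matrix is also biased [6, 12], which affects subsampled least squares [11].

**Main result.** We prove that, for $n\gtrsim cB\log(10m/\delta)$ and with probability at least $1-\delta$, we have $|\hat\alpha_n-\alpha|\lesssim\tau\mathcal R$, where

$$\mathcal R=\sqrt{\frac{\log(10/\delta)}n}\left(1+\frac{cB\sqrt m}n\right)+\frac mn\sqrt{\log\frac{ecB}m}. \tag{2}$$

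This improves (1) under weaker assumptions. It also improves the order of the second term in [8] in the independent case. We then show that both $\mathcal R$ and the condition on $n$ are optimal for the AISCV estimate.

The proof of (1) bounds an inner product of two random vectors by the product of their norms. These norms can be of order $\sqrt{cm/n}$ and $\tau\sqrt{B/n}$, so that argument cannot go below $\tau\sqrt{cBm}/n$. We instead follow the inverse Gram matrix as the particles arrive, a device familiar from recursive least squares [7] and spectral sparsification [1]. The key observation is that the resulting conditional variances are controlled by integrals against two *deterministic* measures. It therefore suffices to bound the quadrature weight function at a fixed point, wherever the policy chooses to sample.

**Outline.** Section 2 fixes the framework and Section 3 states the upper and lower bounds. Section 4 applies them to two families of control variates, and Section 5 discusses their scope. The proofs are in Appendices A–C.

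## 2 Preliminaries on Monte Carlo integration

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Y\|_s=(\mathbb E|Y|^s)^{1/s}$.

**Adaptive importance sampling.** Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$, with $\mathcal F_0$ trivial, and let $\mathbb E_i$ be the conditional expectation given $\mathcal F_i$. The *policy* is the adapted sequence $(q_i)_{i\ge0}$ in which $q_{i-1}$ is the conditional density of $X_i$ given $\mathcal F_{i-1}$. It need not converge.

**Control variates.** Let $m\ge1$ and $g,h_1,\dots,h_m\in L_2(f)$, with $\int hf\,dx=0$. These functions are set to zero where $f$ vanishes. The AISCV estimate is the first component of

$$(\hat\alpha_n,\hat\beta_n)\in\operatorname*{arg\,min}_{a\in\mathbb R,\ \beta\in\mathbb R^m}\ \sum_{i=1}^nw_i\bigl(g(X_i)-a-\beta^\top h(X_i)\bigr)^2. \tag{3}$$

It is *well defined* when this component is unique. In that case it is a quadrature rule whose weights depend neither on $g$ nor on the normalizing constant of $f$ [9, Proposition 1].

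The *residual* $\varepsilon$ is $g$ minus its orthogonal projection in $L_2(f)$ onto the span of $1,h_1,\dots,h_m$. Thus $\int\varepsilon f\,dx=0$ and $\int\varepsilon hf\,dx=0$.

## 3 Theoretical properties of the AISCV estimate

The control variates need only be linearly independent.

**Assumption 1 (Control variates).** The matrix $G=\int hh^\top f\,dx$ is invertible.

Put $\hbar=G^{-1/2}h$. The leverage function $|\hbar|^2$ has mean $m$ under $f$. Fix any number $B\ge m$ and define

$$\omega(x)=\max\bigl\{1,\ |\hbar(x)|/\sqrt B\bigr\}.$$

The next two conditions ask the policy to compensate for leverage in excess of $B$. Offsetting leverage by the sampling density is the idea behind optimal weighted least squares [5].

**Assumption 2 (Dominated measures).** For some $c\ge1$, we have $\omega^2f\le c\,q_i$ for $i=0,\dots,n-1$.

**Assumption 3 (Residual tail).** For some $\tau>0$, all $t>0$ and $i=1,\dots,n$,

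$$\mathbb P\bigl(\omega(X_i)\,|w_i\varepsilon(X_i)|>t\mid\mathcal F_{i-1}\bigr)\le2e^{-t^2/(2\tau^2)}.$$

If $h$ is bounded, the choice $B=\sup|\hbar|^2$ gives $\omega=1$. The assumptions are then those of [9], with the same $c$, $B$ and $\tau$.

**Theorem 1 (Sharp concentration inequality).** *There are universal constants $C_1,C_2\ge1$ with the following property. Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and let $n\ge C_1cB\log(10m/\delta)$. With probability at least $1-\delta$, the AISCV estimate is well defined and*

$$|\hat\alpha_n-\alpha|\le C_2\,\tau\,\mathcal R, \tag{4}$$

*with $\mathcal R$ as in (2). On the same event,*

$$\begin{aligned}\Bigl|\hat\alpha_n-\alpha-\frac1n\sum_{i=1}^nw_i\varepsilon(X_i)\Bigr|\le{}&C_2\tau\sqrt{\frac{\log(10/\delta)}n}\left(\sqrt{\frac{cB\log(10m/\delta)}n}+\frac{cB\sqrt m}n\right)\\&+C_2\tau\,\frac mn\sqrt{\log\frac{ecB}m}.\end{aligned} \tag{5}$$

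For the converse, call an integration problem *simple* if $f$ is uniform on $[0,1]$, the policy is one fixed density, $\sup|\hbar|^2\le B$, and Assumptions 1–3 hold. Simple problems also satisfy the assumptions of [9].

**Theorem 2 (Matching lower bounds).** *There are universal constants $C_3,C_4>0$ such that the following holds for all $m\ge1$, $B\ge2m$, $c\ge2$, $\tau>0$ and $0<\delta\le10^{-4}$.*

*(i) If $n\ge C_3cB\log(10m/\delta)$, there is a simple problem for which, with probability greater than $\delta$, the estimate is well defined and $|\hat\alpha_n-\alpha|\ge\tau\mathcal R/C_4$.*

*(ii) If $n\le\frac12cB\log\bigl(m/(2\delta)\bigr)$, there is a simple problem for which, with probability greater than $\delta$, the estimate is not well defined.*

**Remark 1 (Comparison with earlier bounds).** In the range of Theorem 1, the inequality $\log(ex)\le x$ gives

$$\mathcal R\le\sqrt{\log(10/\delta)/n}+2\sqrt{cBm}/n.$$

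Even this weakened form replaces the factor $cB\log(10m/\delta)$ in (1) by $\sqrt{cBm}$. For $c=1$, it removes both logarithms from the second term in [8].

**Remark 2 (Convergence rates).** For fixed $\delta$, Theorem 1 gives the oracle rate $\tau/\sqrt n$ as soon as $n$ exceeds a multiple of

$$n_*=cB\sqrt m+m^2\log(ecB/m).$$

In the range of Theorem 2, no threshold of smaller order is sufficient. If $n/n_*\to\infty$, then (5) gives

$$\hat\alpha_n-\alpha=\frac1n\sum_{i=1}^nw_i\varepsilon(X_i)+o_{\mathbb P}(\tau/\sqrt n),$$

so the fit has no first-order effect on this scale.

**Remark 3 (Understanding the two corrections).** In the examples behind Theorem 2, the last term of (2) is a bias, caused by each particle influencing its own quadrature weight. The factor $1+cB\sqrt m/n$ inflates the fluctuations instead. It arises when inversion biases of size $cB/n$ in $m$ directions add up at a point where the residual is large.

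## 4 Practical considerations

**Orthogonal polynomials.** Let $f$ be uniform on an interval and let $h$ consist of the Legendre polynomials of degrees $1,\dots,m$. Then $\sup|\hbar|^2=\sum_{j=1}^m(2j+1)=m(m+2)$. The table lists the sample sizes at which each bound reaches the oracle rate, for fixed $\delta$ and $m\ge2$.

| Bound | Policy | General case | Legendre polynomials |
|---|---|---|---|
| [9, Theorem 1] | adaptive | $c^2B^2\log^2m$ | $c^2m^4\log^2m$ |
| [8, Theorem 1] | $q_i=f$ | $Bm\log m$ | $m^3\log m$ |
| Theorem 1 | adaptive | $cB\sqrt m+m^2\log(ecB/m)$ | $c\,m^{5/2}$ |

**Stein control variates.** If $f$ is Gaussian and $\varphi$ is a nonconstant polynomial, the control variate $\Delta\varphi+\nabla\varphi^\top\nabla\log f$ is an unbounded polynomial. The bound (1) then does not apply.

Suppose that $g$ has polynomial growth and that every $q_i$ is at least a fixed positive multiple of a fixed Student density. With $B=m$, the functions $\omega^2f/q_i$ and $\omega|\varepsilon|f/q_i$ are uniformly bounded. Their bounds serve as $c$ and $\tau$, so Theorem 1 applies to any linearly independent family of such control variates.

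## 5 Discussion

Theorems 1 and 2 identify the worst-case error of the AISCV rule as a function of $n,m,c,B,\tau$ and $\delta$. The upper bound holds for every admissible policy, while the lower bound uses a fixed one. Dependence between the particles therefore costs at most a constant factor in the worst case.

The lower bound concerns the estimate (3), not every possible estimate. It also requires $c\ge2$ and $B\ge2m$, so we do not claim that (2) is optimal when $q_i=f$. The universal constants have not been optimized.

## Appendix A. Auxiliary results

In Lemmas 1–4, $(\Delta_i)_{i\le n}$ are martingale differences and $M_k=\sum_{i\le k}\Delta_i$. The numbers $x,y,t,K$ are positive and deterministic.

**Lemma 1** ([15, Theorem 1.2]). *If the $\Delta_i$ are symmetric $p\times p$ matrices with $\|\Delta_i\|\le K$ and $\sum_i\mathbb E_{i-1}\Delta_i^2\preceq yI$ almost surely, then*

$$\mathbb P\Bigl(\max_k\|M_k\|\ge x\Bigr)\le2p\exp\Bigl(-\frac{x^2/2}{y+Kx/3}\Bigr).$$

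**Lemma 2** ([13, Theorem 3.1]). *If the $\Delta_i$ are Euclidean vectors with $\sum_i\mathbb E_{i-1}\bigl[e^{t|\Delta_i|}-1-t|\Delta_i|\bigr]\le K$ almost surely, then $\mathbb P(\max_k|M_k|\ge x)\le2e^{K-tx}$.*

**Lemma 3** ([13, Theorem 4.1]). *If the $\Delta_i$ are real and $s\ge2$, then*

$$\|M_n\|_s\lesssim\sqrt s\,\Bigl\|\Bigl(\sum_i\mathbb E_{i-1}\Delta_i^2\Bigr)^{1/2}\Bigr\|_s+s\,\Bigl\|\max_i|\Delta_i|\Bigr\|_s.$$

**Lemma 4** ([3, Theorem 2.1]). *If the $\Delta_i$ are real and square integrable, and $V=\sum_i(\Delta_i^2+\mathbb E_{i-1}\Delta_i^2)$, then $\mathbb P(|M_n|\ge x,\ V\le y)\le2e^{-x^2/(2y)}$.*

**Lemma 5.** *Let $(Y_i)_{i\le n}$ be adapted, with $0\le Y_i\le K$ and $\mathbb E_{i-1}Y_i\le y$. For $t>0$ and $s\ge1$,*

$$\mathbb P\Bigl(\sum_iY_i>2ny+Kt\Bigr)\le e^{-t},\qquad\Bigl\|\sum_iY_i\Bigr\|_s\le2ny+Ks.$$

*Proof.* Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb E\exp(\sum_iY_i/K)\le\exp(2ny/K)$. Markov's inequality gives the first claim. The second follows because a standard exponential variable has $L_s$ norm at most $s$. ∎

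## Appendix B. Additional properties of the AISCV estimate

### B.1 Normalization

Put

$$p=m+1,\qquad b=B+1,\qquad L=cb,\qquad\kappa=L/n,$$

and let $e_0=(1,0,\dots,0)^\top\in\mathbb R^p$. Define

$$\phi=\frac{(1,\hbar^\top)^\top}\omega,\qquad\phi_i=\phi(X_i),\qquad v_i=w_i\,\omega(X_i)^2,\qquad z_i=\frac{w_i\,\omega(X_i)\,\varepsilon(X_i)}\tau.$$

Then $|\phi|^2\le b$, $|e_0^\top\phi|\le1$, $0\le v_i\le c$ and $\mathbb E_{i-1}[z_i\phi_i]=0$.

The two deterministic measures are $d\pi=\omega^2f\,dx$ and $d\mu=\tau^{-1}\omega|\varepsilon|f\,dx$. For every nonnegative random function $\Psi$ determined by $\mathcal F_{i-1}$,

$$\mathbb E_{i-1}[v_i\Psi(X_i)]=\int\Psi\,d\pi,\qquad\mathbb E_{i-1}\bigl[|z_i|\Psi(X_i)\bigr]=\int\Psi\,d\mu. \tag{6}$$

Moreover, $\int\phi\phi^\top d\pi=I$, and hence $\int|\phi|^2d\pi=p$.

Integrating the tail bound in Assumption 3 gives, for $t\ge0$,

$$\mathbb E_{i-1}e^{(z_i^2-t)_+/4}\le1+\int_0^\infty\tfrac14e^{u/4}\cdot2e^{-(t+u)/2}\,du=1+2e^{-t/2}. \tag{7}$$

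In particular, $\mathbb E_{i-1}e^{|z_i|}$, $\mathbb E_{i-1}|z_i|^3$ and $\mu(\mathbb R^d)=\mathbb E|z_1|$ are bounded by universal constants.

The matrices $D_i=v_i\phi_i\phi_i^\top-I$ are martingale differences with $\|D_i\|\le L$ and $|D_ie_0|\le2c\sqrt b$. For an $\mathcal F_{i-1}$-measurable vector $u$, bounding a variance by a second moment gives

$$\mathbb E_{i-1}|D_iu|^2\le c\int|\phi|^2(u^\top\phi)^2\,d\pi\le L|u|^2. \tag{8}$$

### B.2 Recursive representation

For $0\le k\le n$, define

$$A_k=I+\frac1n\sum_{i\le k}D_i,\qquad U_k=\frac1n\sum_{i\le k}z_i\phi_i.$$

When $A_k$ is invertible, put $a_k=A_k^{-1}e_0$ and $\theta_k=A_k^{-1}U_k$. Thus $a_0=e_0$ and $\theta_0=0$.

Replacing $h$ by $\hbar$ in (3) does not change the intercept, and $A_n$ is the weighted empirical Gram matrix of $(1,\hbar^\top)^\top$. If $A_n$ is invertible, the estimate is therefore well defined, and the normal equations give $\hat\alpha_n-\alpha=\tau e_0^\top\theta_n$.

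When $A_{i-1}$ and $A_i$ are invertible, the resolvent identity yields

$$a_i-a_{i-1}=-\frac1nA_{i-1}^{-1}D_ia_i=-\frac1nA_i^{-1}D_ia_{i-1}. \tag{9}$$

We also have $A_i(\theta_i-\theta_{i-1})=n^{-1}(z_i\phi_i-D_i\theta_{i-1})$. If all the $A_k$ are invertible, multiplying by $a_i^\top$ and summing gives

$$\frac{\hat\alpha_n-\alpha}\tau=\frac1n\sum_{i=1}^na_i^\top\bigl(z_i\phi_i-D_i\theta_{i-1}\bigr). \tag{10}$$

## Appendix C. Proofs of the main results

Throughout, $\ell=\log(20/\delta)$ and $\lambda=2\log(20m/\delta)$, so that $2<\ell\le\lambda/2$.

### C.1 Proof of Theorem 1

The condition on $n$ gives $\kappa\lambda\le8/C_1$. We take $C_1$ large enough that $\kappa\lambda\le1/35$, and enlarge it once more in Step 2. No implied constant depends on $C_1$.

#### Step 1: Three preliminary bounds

**Bound 1.** By (8), $\mathbb E_{i-1}D_i^2\preceq LI$. Lemma 1 gives

$$\mathbb P\Bigl(\max_k\|A_k-I\|>\tfrac14\Bigr)\le2p\,e^{-1/(35\kappa)}\le2p\,e^{-\lambda}\le e^{-\ell}.$$

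**Bound 2.** Apply Lemma 2 to $D_ie_0$ with $t=\sqrt{\ell/(ncp)}$. We have $t|D_ie_0|\le2\sqrt{\kappa\ell/p}\le1$, and $\mathbb E_{i-1}|D_ie_0|^2\le cp$ by (8). Since $e^u-1-u\le u^2$ on $[0,1]$, we may take $K=\ell$. With probability at least $1-2e^{-\ell}$,

$$\max_k|(A_k-I)e_0|\le2\sqrt{cp\ell/n}=2\sqrt{\kappa\ell}\sqrt{p/b}\le\tfrac12\sqrt{p/b}.$$

**Bound 3.** Let $(\Delta_i)$ be martingale differences with $|\Delta_i|\le|z_i|$, and take $t=\sqrt{\ell/n}\le1$. Since $e^{tu}-1-tu\le t^2e^u$ for $u\ge0$, Lemma 2 applies with $K\lesssim\ell$. Hence, for a universal $C_0$ and with probability at least $1-2e^{-\ell}$,

$$\max_k\Bigl|\frac1n\sum_{i\le k}\Delta_i\Bigr|\le C_0\sqrt{\ell/n}. \tag{11}$$

In particular, this holds for $\Delta_i=z_i\phi_i/\sqrt b$.

Let $\Omega_k\in\mathcal F_k$ be the event that, for all $j\le k$,

$$\|A_j-I\|\le\tfrac14,\qquad|(A_j-I)e_0|\le\tfrac12\sqrt{p/b},\qquad|U_j|\le C_0\sqrt{b\ell/n}.$$

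The three bounds show that $\mathbb P(\Omega_n)\ge1-5e^{-\ell}$. Let $\chi_i$ be the indicator of $\Omega_{i-1}$. An expression with a vanishing factor is read as zero, even if an inverse in it does not exist.

On $\Omega_{i-1}$ we have $\|A_i-I\|\le\frac14+\kappa\le\frac12$. On that event, therefore,

$$\|A_{i-1}^{-1}\|\le2,\quad\|A_i^{-1}\|\le2,\quad|a_{i-1}-e_0|\le\sqrt{p/b},\quad|\theta_{i-1}|\le2C_0\sqrt{b\ell/n}. \tag{12}$$

#### Step 2: The quadrature weight function at a fixed point

Define the random functions

$$\rho_i(x)=\chi_i\,a_{i-1}^\top\phi(x),\qquad y_i(x)=\chi_i\,(a_{i-1}-e_0)^\top\phi(x),$$

both determined by $\mathcal F_{i-1}$. We have $|\rho_i|\le1+|y_i|$. By (12), $|y_i|\le\sqrt p$ and $\int y_i^2\,d\pi\le p/b$. It follows that

$$|\rho_i|\le2\sqrt p,\qquad\int|\phi|^2\rho_i^2\,d\pi\le2p+2b\int y_i^2\,d\pi\le4p. \tag{13}$$

Put

$$r=\max_{i\le n}\sup_x\|y_i(x)\|_\lambda\le\sqrt p,\qquad\eta=\sqrt{\kappa\lambda}+\kappa\sqrt p.$$

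The supremum over $x$ is outside the expectation. The aim of this step is to prove $r\lesssim\eta$.

**Claim.** *If $u_i$ is $\mathcal F_{i-1}$-measurable with $|u_i|\le\chi_i$ for each $i$, then, for $2\le s\le\lambda$,*

$$\Bigl\|\frac{\sqrt b}n\sum_{i=1}^nu_i^\top D_ia_i\Bigr\|_s\lesssim(1+r)\sqrt{\kappa s}+\kappa\sqrt p. \tag{14}$$

To prove it, use (9) to write

$$u_i^\top D_ia_i=\Delta_i-\frac1n(D_iu_i)^\top A_i^{-1}D_ia_{i-1},\qquad\Delta_i=u_i^\top D_ia_{i-1}.$$

*The martingale part.* We have $\Delta_i=\xi_i-\mathbb E_{i-1}\xi_i$ with $\xi_i=v_i(u_i^\top\phi_i)\rho_i(X_i)$. Let

$$H_i=\Bigl(\int|\phi|^2|\rho_i|^\lambda\,d\pi\Bigr)^{1/\lambda}.$$

Because $\pi$ is deterministic, Fubini's theorem gives $\|H_i\|_\lambda\le p^{1/\lambda}(1+r)\le e(1+r)$.

The measure $(u_i^\top\phi)^2d\pi$ has mass at most one and is bounded above by $|\phi|^2d\pi$. Thus (6) and Hölder's inequality give

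$$\mathbb E_{i-1}\xi_i^2\le c\int(u_i^\top\phi)^2\rho_i^2\,d\pi\le cH_i^2.$$

Similarly,

$$\mathbb E_{i-1}|\xi_i|^\lambda\le c^{\lambda-1}b^{\lambda/2-1}H_i^\lambda=L^{-1}\bigl(c\sqrt b\,H_i\bigr)^\lambda.$$

Using Minkowski's inequality in $L_{\lambda/2}$, and bounding a maximum by a sum, we obtain

$$\Bigl\|\Bigl(\sum_i\mathbb E_{i-1}\Delta_i^2\Bigr)^{1/2}\Bigr\|_\lambda\lesssim(1+r)\sqrt{cn},\qquad\Bigl\|\max_i|\Delta_i|\Bigr\|_\lambda\lesssim(1+r)\,c\sqrt b\,\kappa^{-1/\lambda}.$$

These bounds also hold in $L_s$. Lemma 3 therefore gives

$$\Bigl\|\frac{\sqrt b}n\sum_i\Delta_i\Bigr\|_s\lesssim(1+r)\bigl(\sqrt{\kappa s}+s\kappa^{1-1/\lambda}\bigr)\lesssim(1+r)\sqrt{\kappa s}.$$

The last inequality holds because $s\kappa^{1-1/\lambda}=(s\kappa)^{1-1/\lambda}s^{1/\lambda}\le2\sqrt{s\kappa}$.

*The remainder.* The variable $|D_iu_i|^2$ is at most $L^2$ and has conditional mean at most $L$. By (12),

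$$\chi_i|D_ia_{i-1}|^2\le\bigl(2c\sqrt b+L\sqrt{p/b}\bigr)^2\le9cpL.$$

By (8) and (13), the conditional mean of this variable is at most $4cp$. Since $Ls\le n$, Lemma 5 gives

$$\Bigl\|\sum_i|D_iu_i|^2\Bigr\|_s\le3nL,\qquad\Bigl\|\sum_i\chi_i|D_ia_{i-1}|^2\Bigr\|_s\le17ncp.$$

Apply the Cauchy–Schwarz inequality first to the sum and then to the expectation. As $\|A_i^{-1}\|\le2$, the remainder contributes at most

$$2\sqrt b\,n^{-2}\sqrt{51n^2Lcp}=2\sqrt{51}\,\kappa\sqrt p$$

to (14). This proves the claim.

Now fix $x$ and $k<n$. On $\Omega_k$, summing the first identity in (9) gives

$$y_{k+1}(x)=-\frac1n\sum_{i\le k}\bigl(A_{i-1}^{-1}\phi(x)\bigr)^\top D_ia_i.$$

Outside $\Omega_k$, the left side is zero. Apply (14) with $s=\lambda$ and

$$u_i=\chi_i\mathbf 1_{\{i\le k\}}\frac{A_{i-1}^{-1}\phi(x)}{2\sqrt b}.$$

Taking the supremum over $x$ and $k$ gives $r\le C(1+r)\sqrt{\kappa\lambda}+C\kappa\sqrt p$ for a universal $C$. Choose $C_1$ so that $C\sqrt{\kappa\lambda}\le1/2$. Since $r$ is finite, we conclude that

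$$r\lesssim\eta. \tag{15}$$

#### Step 3: End of the proof

On $\Omega_n$, the estimate is well defined. By (10), $(\hat\alpha_n-\alpha)/\tau=T_0+T_1+T_2-T_3$ on that event, where

$$T_0=\frac1n\sum_iz_i\,e_0^\top\phi_i,\qquad T_1=\frac1n\sum_iz_i\,y_i(X_i),$$

$$T_2=\frac1n\sum_i\chi_iz_i\,(a_i-a_{i-1})^\top\phi_i,\qquad T_3=\frac1n\sum_i\chi_i\,\theta_{i-1}^\top D_ia_i.$$

**The term $T_0$.** This is the oracle term, since $\tau T_0=n^{-1}\sum_iw_i\varepsilon(X_i)$. By (11), $|T_0|\le C_0\sqrt{\ell/n}$ except with probability $2e^{-\ell}$.

**The term $T_1$.** Write $Y_i=y_i(X_i)$. The variables $z_iY_i$ are martingale differences because $\mathbb E_{i-1}[z_i\phi_i]=0$. Since $\mu$ is deterministic and $2\ell\le\lambda$, (6) and Fubini's theorem give

$$\mathbb E\bigl[|z_i||Y_i|^{2\ell}\bigr]=\int\mathbb E|y_i(x)|^{2\ell}\,d\mu(x)\lesssim r^{2\ell}.$$

By the Cauchy–Schwarz inequality,

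$$\mathbb E\bigl[z_i^2|Y_i|^\ell\bigr]\le\bigl(\mathbb E|z_i|^3\bigr)^{1/2}\bigl(\mathbb E\bigl[|z_i||Y_i|^{2\ell}\bigr]\bigr)^{1/2}\lesssim r^\ell.$$

For $j\in\{0,2,\ell\}$, and with $|Y_i|^0=1$, put

$$V_j=\sum_i\Bigl(z_i^2|Y_i|^j+\mathbb E_{i-1}\bigl[z_i^2|Y_i|^j\bigr]\Bigr).$$

By (7) with $t=0$, we have $\sum_iz_i^2\le4(n\log3+\ell)$ except with probability $e^{-\ell}$. In that case $V_0\lesssim n$. By Markov's inequality, $V_\ell\lesssim n(er)^\ell$ except with probability $e^{-\ell}$. When both bounds hold, Hölder's inequality gives

$$V_2\le V_0^{1-2/\ell}V_\ell^{2/\ell}\lesssim nr^2\lesssim n\eta^2.$$

Lemma 4 now shows that $|T_1|\lesssim\eta\sqrt{\ell/n}$ and $V_0\lesssim n$ hold together, except with probability $4e^{-\ell}$.

**The term $T_2$.** Let $\gamma_i=v_i|\phi_i|^2$, so that $0\le\gamma_i\le L$ and $\mathbb E_{i-1}\gamma_i=p$. By (12), $\chi_i|D_ia_{i-1}|\le v_i|\phi_i||\rho_i(X_i)|+2$. Together with (9), this gives

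$$|T_2|\le\frac2{n^2}\Bigl(\sum_i\gamma_iz_i^2\Bigr)^{1/2}\Bigl(\sum_i\gamma_i\rho_i(X_i)^2\Bigr)^{1/2}+\frac{4\sqrt b}{n^2}\sum_i|z_i|. \tag{16}$$

When $V_0\lesssim n$, the last term is $\lesssim\sqrt b/n\le\eta\sqrt{\ell/n}$.

Set $t=2\log(eL/p)$. Each of the following inequalities fails with probability at most $e^{-\ell}$:

$$\sum_i\gamma_i\le3np,\qquad\sum_i\gamma_i\rho_i(X_i)^2\le12np,\qquad\sum_i(z_i^2-t)_+\le4\Bigl(\frac{np}L+\ell\Bigr).$$

The first two follow from Lemma 5, (6), (13) and $L\ell\le n$. The third follows from (7) and Markov's inequality, since $2e^{-t/2}\le p/L$. When all three hold,

$$\sum_i\gamma_iz_i^2\le t\sum_i\gamma_i+L\sum_i(z_i^2-t)_+\lesssim np\log(eL/p).$$

Substituting into (16) gives

$$|T_2|\lesssim\frac pn\sqrt{\log(eL/p)}+\eta\sqrt{\ell/n}.$$

**The term $T_3$.** Apply (14) with $s=\ell$ and $u_i=\chi_i\theta_{i-1}/\bigl(2C_0\sqrt{b\ell/n}\bigr)$, which is allowed by (12). In view of (15), $\|T_3\|_\ell\lesssim\eta\sqrt{\ell/n}$. By Markov's inequality, $|T_3|\le e\|T_3\|_\ell$ except with probability $e^{-\ell}$.

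The exceptional probabilities add up to at most $(5+2+4+3+1)e^{-\ell}<\delta$. Outside the exceptional events,

$$|T_0|\lesssim\sqrt{\ell/n},\qquad|T_1|+|T_2|+|T_3|\lesssim\eta\sqrt{\ell/n}+\frac pn\sqrt{\log(eL/p)}.$$

Finally, $p\le2m$, $\kappa\le2cB/n$, $L/p\le cB/m$, $\ell\le2\log(10/\delta)$ and $\lambda\le4\log(10m/\delta)$. This proves (5). Adding the bound on $T_0$ and using $\kappa\lambda\le1$ proves (4). ∎

### C.2 Proof of Theorem 2

By rescaling $g$, we may take $\tau=1$. Put $\nu=n/(cB)$.

Partition $[0,1]$ into intervals $J_1,\dots,J_m$ of length $1/B$ and an interval $J_0$ of length $|J_0|=1-m/B\ge1/2$. The control variates

$$h_j^0=\mathbf 1_{J_j}-1/B,\qquad j=1,\dots,m,$$

have Gram matrix $B^{-1}I-B^{-2}\mathbf 1\mathbf 1^\top\succeq(2B)^{-1}I$. The normalized indicators of $J_0,\dots,J_m$ form an orthonormal basis of the span of $1$ and $h^0$. The leverage on $J_j$ therefore equals $1/|J_j|-1\le B-1$.

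#### Step 1: Too few particles

Take $h=h^0$ and $g=0$. Let $q=1/c$ on $J_1\cup\dots\cup J_m$, and let $q$ be constant on $J_0$. This problem is simple.

If some $J_j$ with $j\ge1$ contains no particle, then $h_j$ is a nonzero constant on the sample, and the intercept is not unique. The number $W$ of such empty cells satisfies

$$\mathbb EW=m\bigl(1-1/(cB)\bigr)^n\ge me^{-2\nu}\ge2\delta$$

under the condition in (ii). The events that two given cells are empty are negatively correlated, since $1-2u\le(1-u)^2$. Thus $\mathbb EW^2\le\mathbb EW+(\mathbb EW)^2$, and

$$\mathbb P(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac{2\delta}{1+2\delta}>\delta.$$

This proves (ii).

From now on, $\nu\ge C_3\log(10m/\delta)$ with $C_3$ large. We use Chernoff's bound in the following form: a binomial variable $N$ with mean at least $\nu$ lies in $[\frac12\mathbb EN,2\mathbb EN]$ except with probability $2e^{-\nu/8}$.

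#### Step 2: The first term of $\mathcal R$

**Construction.** Let $P\subset J_0$ be an interval of length $\zeta<1/4$, to be chosen small. Let $q$ be constant on each of $J_1,\dots,J_m$, $P$ and $J_0\setminus P$, with masses

$$q(J_j)=\frac1{cB}\quad(j\ge1),\qquad q(P)=\frac14,\qquad q(J_0\setminus P)=\frac34-\frac m{cB}\ge\frac12.$$

The corresponding weights are $c$, $4\zeta$ and at most $2$, so $f\le cq$. With $t=1/(2\sqrt m)$, define the centred functions

$$h_j=\mathbf 1_{J_j}+t\,\mathbf 1_P-1/B-t\zeta.$$

As $\zeta\to0$, their Gram matrix and their values outside $P$ converge to those of $h^0$. The value of $h$ on $P$ converges to $(t-1/B)\mathbf 1$, which has norm at most $1/2$. The limiting leverage on $P$ is thus at most $B/2$. Hence, for small $\zeta$, the Gram matrix is invertible and $\sup|\hbar|^2\le B$.

Let $g=\pm1/(4\zeta)$ on the two halves of $P$, and $g=0$ elsewhere. Then $\alpha=0$, $\varepsilon=g$ and $w_i\varepsilon(X_i)\in\{0,\pm1\}$. Since $2e^{-1/2}>1$, the problem is simple.

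**The estimate as $\zeta\to0$.** Let $N_0,N_1,\dots,N_m,N_P$ count the particles in $J_0\setminus P,J_1,\dots,J_m,P$. Their joint law does not depend on $\zeta$. Put $x_j=N_j/\mathbb EN_j$, and suppose that $N_0,\dots,N_m$ are positive.

Let $\psi=(1,h^\top)^\top$ and $M=n^{-1}\sum_iw_i\psi(X_i)\psi(X_i)^\top$. When $M$ is invertible,

$$\hat\alpha_n=e_0^\top M^{-1}\psi(P)\,\frac Sn,\qquad S=\sum_iw_ig(X_i),$$

where $\psi(P)$ is the value of $\psi$ on $P$. Given the counts, $S$ is a sum of $N_P$ independent symmetric signs.

Let $\psi_j$ be the value of $(1,(h^0)^\top)^\top$ on $J_j$. The vectors $\psi_0,\dots,\psi_m$ form a basis, and $\sum_j|J_j|\psi_j=e_0$. As $\zeta\to0$ with the counts fixed,

$$M\to M_0=\sum_{j=0}^mx_j|J_j|\,\psi_j\psi_j^\top,\qquad\psi(P)\to(1-mt)\psi_0+t\sum_{j=1}^m\psi_j.$$

The matrix $M_0$ is invertible. Expanding both sides of $M_0(M_0^{-1}e_0)=e_0$ in this basis gives $e_0^\top M_0^{-1}\psi_j=1/x_j$. Therefore

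$$e_0^\top M^{-1}\psi(P)\to\varrho=1+(1-mt)\Bigl(\frac1{x_0}-1\Bigr)+t\sum_{j=1}^m\Bigl(\frac1{x_j}-1\Bigr).$$

**A lower bound on $\varrho$.** Except with probability $2(m+2)e^{-\nu/8}$, all $x_j$ lie in $[\frac12,2]$ and $N_P\ge n/8$. On this event, the identity $1/x-1=-(x-1)+(x-1)^2/x$ gives $\varrho\ge1+tQ/2-Z$, where

$$Q=\sum_{j=1}^m(x_j-1)^2,\qquad Z=t\,\Bigl|\sum_{j=1}^m(x_j-1)\Bigr|+2\sqrt m\,|x_0-1|.$$

Both $N_0$ and $N_1+\dots+N_m$ are binomial, and $n\ge4m\nu$. Hence

$$\mathbb EZ\le t\sqrt{m/\nu}+2\sqrt{2m/n}\le2/\sqrt\nu,$$

so $\mathbb P(Z>1/2)\le4/\sqrt\nu$.

For $j\ge1$, the variance $\sigma^2$ of $N_j$ is at least $3\nu/4\ge1$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. Thus $\mathbb EQ\ge3m/(4\nu)$, and Minkowski's inequality gives $\|Q\|_2\le2\mathbb EQ$. By the Paley–Zygmund inequality, $\mathbb P\bigl(Q\ge3m/(8\nu)\bigr)\ge1/16$.

For $C_3$ large, there is consequently a set of count vectors, of probability at least $1/20$, on which all counts are positive and

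$$N_P\ge\frac n8,\qquad\varrho\ge\frac12+\frac{3\sqrt m}{32\nu}.$$

This set is finite. We may therefore fix $\zeta>0$ so small that, throughout it, $M$ is invertible and $e_0^\top M^{-1}\psi(P)\ge\varrho/2$.

**The signs.** Condition on such a count vector. Let $k=\lfloor\ell/6\rfloor$, so that $\ell/12\le k\le n/8$. Split the $N_P$ signs into $k$ blocks, each of size at least $n/(16k)$.

By the Paley–Zygmund inequality and symmetry, a sum of $N$ independent signs is at least $\sqrt N/2$ with probability at least $3/32>e^{-3}$. Hence $S\ge\sqrt{kn}/8$ with conditional probability at least $e^{-3k}\ge e^{-\ell/2}$.

Since $\delta\le10^{-4}$, we have $e^{-\ell/2}/20>\delta$. With probability greater than $\delta$, the estimate is thus well defined and

$$|\hat\alpha_n-\alpha|\gtrsim\sqrt{\frac\ell n}\left(1+\frac{cB\sqrt m}n\right). \tag{17}$$

#### Step 3: The second term of $\mathcal R$

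Put $s=\sqrt{\log(ecB/m)}$. If $m<30000\,\nu$, then

$$\frac{sm}n\le\frac{\sqrt{cBm}}n=\sqrt{\frac m{\nu n}}\lesssim\frac1{\sqrt n},$$

and (17) already proves (i). Assume therefore that $m\ge30000\,\nu$.

**Construction.** Take $h=h^0$, and split each $J_j$ with $j\ge1$ into halves $J_j^+$ and $J_j^-$. Let $q=1/c$ on $J_j^+$ and $q=2/c$ on $J_j^-$, and let $q$ be constant on $J_0$. Since $q(J_0)=1-3m/(2cB)\ge1/2$, we have $f\le cq$.

Let $g=\pm s/c$ on $J_j^\pm$ and $g=0$ on $J_0$. Again $\alpha=0$ and $\varepsilon=g$. The variable $|w_i\varepsilon(X_i)|$ is at most $s$. As $m/(cB)\le1/4$, the probability that it is nonzero is

$$\frac{3m}{2cB}\le2\sqrt{\frac m{ecB}}=2e^{-s^2/2}.$$

Assumption 3 follows, and the problem is simple.

**The bias.** Let $N_j$ and $K_j$ now count the particles in $J_j$ and $J_j^+$. With probability at least $1/2$, we have $N_0>0$ and $3\nu/4\le N_j\le3\nu$ for all $j\ge1$. Condition on such values of $N_0,\dots,N_m$. The $K_j$ are then independent and binomial with parameters $(N_j,1/3)$.

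On each cell, the least squares fit is the weighted sample mean of $g$. The intercept is the integral of the fit, so

$$\hat\alpha_n=\frac s{cB}\sum_{j=1}^mF(K_j/N_j),\qquad F(u)=\frac{3u-1}{u+1}.$$

We have $F(1/3)=0$, and $|F'|\le4$ and $F''\le-1$ on $[0,1]$. The ratio $K_j/N_j$ has conditional mean $1/3$ and conditional variance $2/(9N_j)$. Hence each summand has conditional mean at most $-1/(9N_j)\le-1/(27\nu)$, and conditional variance at most $32/(9N_j)\le5/\nu$.

By Chebyshev's inequality, the sum exceeds $-m/(54\nu)$ with conditional probability at most $5\cdot54^2\,\nu/m<1/2$. With probability at least $1/4$, the estimate is therefore well defined and

$$|\hat\alpha_n-\alpha|\ge\frac m{54n}\sqrt{\log\frac{ecB}m}. \tag{18}$$

Choosing the problem behind (17) or (18), according to which term of $\mathcal R$ is larger, proves (i). ∎
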